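\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rq}{\mathcal{R}_{\mathrm q}}
\newcommand{\Rc}{\mathcal{R}_{\mathrm c}}
\allowdisplaybreaks

\begin{document}
\title{Quantum Templates Can Remove the Excess Privacy-Leakage of Biometric Identification Under Noisy Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka and Yagi (2019) determined the trade-off among the identification, secrecy, template, and privacy-leakage rates of biometric identification with noisy enrollment. We ask how far it can be improved if the database stores quantum states while the bio-data, the scans, and the secret stay classical. For templates of unrestricted size, we characterize the region of the other three rates by a single-letter formula with a quantum auxiliary system of unbounded dimension. The privacy-leakage rate is never below the identification rate, and we construct sources on which quantum templates remove the excess. On an explicit source, at suitable rates, $m$ qubits per symbol give zero excess, whereas every classical system leaks $m-O(\log m)$ bits per symbol. Up to an additive constant, this is the full size of an optimal classical template. On a second source, quantum templates reach a fraction $1-\epsilon$ of the identification capacity with zero excess, whereas reaching a fraction $\epsilon$ classically costs an excess of at least $1/\epsilon$ times that capacity. Conversely, at a given excess, a stored qubit adds at most one bit to the sum of the identification and secrecy rates, and this constant is optimal. There is no gain for binary enrollment scans, and none at zero excess under noiseless enrollment.
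\end{abstract}

\section{Introduction}

A biometric identification system (BIS) recognizes a person by comparing a fresh scan with templates recorded at enrollment. Since a fingerprint or an iris cannot be replaced, the templates should disclose as little as possible about the underlying biological data (bio-data).

The information-theoretic study of the BIS began with O'Sullivan and Schmid \cite{OS} and Willems et al.\ \cite{willems}. Tuncel \cite{tuncel} added compression of the templates. Ignatenko and Willems \cite{IW} treated secret generation and privacy-leakage under noiseless enrollment, and G\"unl\"u and Kramer \cite{GK} treated noisy enrollment of one individual. Yachongka and Yagi \cite{YY} combined these models and found the capacity region of the identification, secrecy, template, and privacy-leakage rates $(R_I,R_S,R_J,R_L)$.

Their starting point is that the least template rate and the least privacy-leakage rate coincide under noiseless enrollment. With noise, the least privacy-leakage rate lies somewhere between $R_I$ and the least template rate. We call $R_L-R_I$ the {\em excess} privacy-leakage. It is the part that is not forced by the need to tell individuals apart.

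The converse in \cite{YY} assumes that a template is a classical string. In this paper, we examine how much depends on this assumption. We require that
\begin{enumerate}[label=\arabic*)]
\item the bio-data, both scans, and the secret remain classical,
\item a template may be a quantum state, with no shared entanglement and no key at the decoder,
\item leakage is measured by quantum mutual information, which bounds what any measurement can reveal.
\end{enumerate}
We find that the privacy-leakage rate can fall from almost the top of the above range to its very bottom.

Several lines of work are related. The report \cite{report} describes rate regions for identifiers that themselves emit quantum states. Beigi and Gohari \cite{BG} showed that conditioning classical variables on a quantum system is strictly richer than classical conditioning. Quantum advantages are known for the information bottleneck with a memory of fixed size \cite{HY} and for local differential privacy (see \cite{JNL} and its references).

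The closest work is on preparation contextuality \cite{Sp}, which is the mechanism behind our examples. It lets quantum messages outperform classical ones when some attribute must stay hidden \cite{POM,SC}, as in the recent parity-oblivious hidden matching game \cite{PoHM}. Those games score one round by its success probability under an obliviousness constraint. A separation of capacity regions must also hold against classical systems that code over long blocks and leak at a positive rate. Theorem \ref{th2} determines their least leakage on our source to within ten bits per symbol. To our knowledge, no such separation was known for the models of \cite{GK,YY}.

Our first source uses the phase states of hidden matching \cite{BJK} and cosets of a Hadamard code, as in \cite{KV}. One step of its analysis is a hypercontractive estimate in the manner of \cite{GKKRW}. Our second source is built from the locking bases of \cite{HLSW}.

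Sect.\ \ref{sec2} describes the model and Sect.\ \ref{sec3} states the results. Sect.\ \ref{sec4} proves the coding theorem, Sect.\ \ref{sec5} analyzes the two sources, and Sect.\ \ref{sec6} concludes.

\section{System Model}\label{sec2}

\subsection{Notation}
Alphabets are finite, Hilbert spaces are finite-dimensional, logarithms are binary, and $[1,k]=\{1,\dots,k\}$. We write $H$ and $I$ for von Neumann entropy and mutual information. We freely use the chain rule, strong subadditivity, data processing, and the bound $I(V;J)\le\log\dim J$ for a classical random variable (RV) $V$; see \cite{wilde}.

A {\em source} is a distribution $P_XP_{Y|X}P_{Z|X}$. Symbols of probability zero are discarded. A {\em test channel} assigns to each $y\in\mathcal Y$ a state $\rho_y$ of a system $Q$. The states of $Q$ given $X=x$, given $Z=z$, and on average are
\begin{align*}
\rho_x=\E[\rho_Y|X=x],\quad \rho_z=\E[\rho_Y|Z=z],\quad \bar\rho=\E[\rho_Y].
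\end{align*}
For $V\in\{X,Y\}$ we have $I(V;Q|Z)=I(V;Q)-I(Z;Q)$. If all $\rho_y$ are diagonal, the test channel is a classical channel $P_{U|Y}$, and we write $U$ for $Q$.

\subsection{Model Descriptions}
\noindent(I) {\em Enrollment Phase}:

Individuals $i\in[1,M_I]$ have independent bio-data $X_i^n$, each i.i.d.\ with law $P_X$. The encoder sees the output $Y_i^n$ of the memoryless channel $P_{Y|X}$. From $Y_i^n$ and fresh private randomness, it produces a classical secret $S(i)\in[1,M_S]$ and prepares a state of a register $J(i)$, the template. The same encoder serves everyone. The database is $\mathbf J=(J(1),\dots,J(M_I))$. Templates are {\em classical} if all prepared states are diagonal in a fixed basis.

\medskip
\noindent(II) {\em Identification Phase}:

An individual $W$, chosen independently of the enrollment, presents the output $Z^n$ of the memoryless channel $P_{Z|X}$ with input $X_W^n$. The decoder performs on $\mathbf J$ a measurement that depends on $Z^n$ and outputs $(\widehat W,\widehat S)$.

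\medskip
We write $(X^n,Y^n,Z^n,S,J)$ for the variables of one individual. Their joint state does not depend on the index.

\section{Definitions and Main Results}\label{sec3}

\begin{definition}\label{def1}
A nonnegative tuple $(R_I,R_S,R_J,R_L)$ is achievable if, for every $\delta>0$ and all large $n$, some encoder and decoder with $M_S\le|\mathcal Y|^n$ satisfy
\begin{align}
\max_i\Pr\{(\widehat W,\widehat S)\ne(i,S(i))\,|\,W=i\}&\le\delta,\label{c1}\\
\log M_I\ge n(R_I-\delta),\quad H(S)&\ge n(R_S-\delta),\label{c2}\\
\log\dim J&\le n(R_J+\delta),\label{c3}\\
I(S;J)\le n\delta,\quad I(X^n;J)&\le n(R_L+\delta).\label{c4}
\end{align}
The sets of tuples achievable with quantum and with classical templates are denoted by $\Rq$ and $\Rc$. Both are closed.
\end{definition}

These are the criteria of \cite{YY}, where $M_S\le|\mathcal Y|^n$ is no restriction because the encoder is deterministic. For a test channel $Q$, let $\mathcal A(Q)$ be the set of nonnegative tuples with
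\begin{align}
R_I+R_S&\le I(Z;Q),\label{a1}\\
R_J&\ge I(Y;Q|Z)+R_I,\label{a2}\\
R_L&\ge I(X;Q|Z)+R_I.\label{a3}
\end{align}
The result of \cite[Theorem 1]{YY} is\footnote{The union is printed there over $P_{U|X}$, but the proof uses $P_{U|Y}$.}
\begin{align}
\Rc=\bigcup_{P_{U|Y}}\mathcal A(U),\label{classical}
\end{align}
where it suffices to take $|\mathcal U|\le|\mathcal Y|+2$. Sect.\ \ref{conv} confirms that (\ref{classical}) remains true for randomized encoders. In both models, the largest value of $R_I+R_S$ is the identification capacity $I(Y;Z)$.

\begin{theorem}\label{th1}
For every source, the following hold.
\begin{enumerate}[label=\arabic*)]
\item Every tuple in $\mathcal A(Q)$ with $R_J\ge\log\dim Q$ belongs to $\Rq$. It is achieved with a uniform secret and $I(S;J)=0$.
\item $\Rq$ is contained in the closure of $\bigcup_Q\mathcal A(Q)$.
\end{enumerate}
If (\ref{c3}) is dropped, the achievable triples $(R_I,R_S,R_L)$ form exactly the closure of the set of nonnegative triples satisfying (\ref{a1}) and (\ref{a3}) for some $Q$.
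\end{theorem}

The formula has the same shape as (\ref{classical}), but its value can be very different.

\begin{theorem}\label{th2}
Let $m$ and $b$ be integers with $m\ge2$ and $2\le b\le 2^m/m^4$. There is an explicit source on which the following hold whenever $R_I,R_S\ge0$ and $R_I+R_S=2^{-m}b\log b$.
\begin{enumerate}[label=\arabic*)]
\item Quantum templates achieve $R_J=m$ and $R_L=R_I$.
\item Classical templates of any size require
\begin{align}
R_L\ge R_I+\log b-9.\label{main}
\end{align}
\item Classical templates achieve $R_J=R_L=\log b+1$, and even quantum templates require $R_J\ge\log b-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $b=\lfloor2^m/m^4\rfloor$. The least template rate is then $m-O(\log m)$ in both models. A classical system must leak $m-O(\log m)$ bits per symbol, while the quantum system leaks at most $m^{-3}$. On no source can the saving exceed the least classical template rate, because a template cannot leak more than its size. Theorem \ref{th2} attains this limit up to an additive constant.
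\end{remark}

The rates in Theorem \ref{th2} are far below $I(Y;Z)$. The next result shows that zero excess can also extend over almost the entire range of rates.

\begin{theorem}\label{th3}
For every $\epsilon\in(0,1)$ there is a source with $C=I(Y;Z)>0$ and the following properties. Quantum templates of a finite rate achieve $R_L=R_I$ whenever $R_I+R_S\le(1-\epsilon)C$. Every tuple in $\Rc$ with $R_I+R_S\ge\epsilon C$ has $R_L\ge R_I+C/\epsilon$.
\end{theorem}

Finally, we give limits on the improvement.

\begin{theorem}\label{th4}
\mbox{}
\begin{enumerate}[label=\arabic*)]
\item Suppose a tuple is achieved by templates consisting of a classical register and a quantum register of dimension at most $2^{nq}$. Then some classical $U$ satisfies
\begin{align*}
R_I+R_S\le I(Z;U)+q,\quad R_L\ge I(X;U|Z)+R_I.
\end{align*}
\item For every $\epsilon\in(0,1)$ there are a source and $q>0$ for which such templates achieve $R_I+R_S=(1-\epsilon)q$ with $R_L=R_I$, while classical templates with $R_L=R_I$ have $R_I+R_S<\epsilon q$.
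\item If $|\mathcal Y|=2$, then $\Rq=\Rc$.
\item If $Y=X$, then every tuple of $\Rq$ with $R_L=R_I$ belongs to $\Rc$.
\end{enumerate}
\end{theorem}

Parts 3) and 4) are proved in Appendices A and B. Part 3) applies a known simulation of binary-input quantum channels \cite[Proposition 8]{three}, and it covers the numerical example of \cite{YY}. Part 4) shows that the separations at zero excess need enrollment noise.

A small example comes from the six qubit states of \cite{Sp}. Let $Y$ be uniform on $\mathbb Z_6$. With probabilities $\alpha$, $\frac{1-\alpha}2$, and $\frac{1-\alpha}2$, where $0<\alpha<1$, let $X$ be $Y$, $Y\bmod2$, or $Y\bmod3$, together with a tag naming the case. Let $Z=Y$ in the first case, and let $Z$ be an erasure otherwise.

The pure states $(\cos\frac{\pi y}6,\sin\frac{\pi y}6)$ average to the maximally mixed state on every residue class. Hence $I(X;Q|Z)=0$ and $I(Z;Q)=\alpha$. A classical $U$ has $I(X;U|Z)=0$ only if every posterior of $Y$ is uniform modulo 2 and modulo 3. The extreme such posteriors have masses $\frac13,\frac13,\frac16,\frac16$, so $I(Z;U)=\alpha I(Y;U)\le2\alpha/3$. Thus one qubit per symbol already improves on (\ref{classical}).

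\section{Proof of Theorem \ref{th1}}\label{sec4}

We prove parts 1) and 2). The converse uses (\ref{c3}) only to obtain (\ref{a2}), so the last assertion of the theorem follows as well.

\subsection{Achievability (Direct) Part}
Fix $Q$ and a tuple in $\mathcal A(Q)$, and put $I_0=I(Z;Q)$. If $I_0=0$, an empty template suffices. Otherwise, we may increase $R_S$ to $I_0-R_I$. Fix $0<\gamma<\min\{1,I_0\}/4$ and set
\begin{align*}
M_I=\lceil2^{n(R_I-2\gamma)}\rceil,\qquad M_S=\lceil2^{n(R_S-2\gamma)}\rceil.
\end{align*}
One of $R_I,R_S$ exceeds $2\gamma$, so $M_IM_S\le4\cdot2^{n(I_0-2\gamma)}$. Also, $M_S\le|\mathcal Y|^n$.

Write $\rho_{z^n}=\bigotimes_t\rho_{z_t}$, and likewise $\rho_{y^n}$. We use two standard results. First, by the quantum Stein lemma \cite{HP}, for all large $n$ there are operators $0\le\Gamma_{z^n}\le\mathbf1$ with
\begin{align}
\E\tr[\rho_{Z^n}\Gamma_{Z^n}]&\ge1-\gamma,\label{st1}\\
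\E\tr[\bar\rho^{\otimes n}\Gamma_{Z^n}]&\le2^{-n(I_0-\gamma)}.\label{st2}
\end{align}
Second, for $0\le A\le\mathbf1$ and $A'\ge0$, the Hayashi--Nagaoka inequality \cite{HN} states that
\begin{align}
\mathbf1-(A+A')^{-\frac12}A(A+A')^{-\frac12}\le2(\mathbf1-A)+4A',\label{hn}
\end{align}
with inverses taken on the support.

\medskip
\noindent{\em Random Code Generation}:

Draw independent uniform permutations $\pi_1,\dots,\pi_{M_S}$ of the $n$ positions and make them public. Signaling by permutations is familiar from entanglement-assisted coding \cite{shor}.

\medskip
\noindent{\em Encoding (Enrollment)}:

Given $y^n$, draw $s$ uniformly from $[1,M_S]$, return it as the secret, and store the state $\rho_{\pi_sy^n}$.

\medskip
\noindent{\em Decoding (Identification)}:

Given $z^n$, let $A_{i,s}$ act as $\Gamma_{\pi_sz^n}$ on $J(i)$ and as the identity elsewhere. Put $\Sigma=\sum_{i,s}A_{i,s}$. Measure with the operators $\Sigma^{-1/2}A_{i,s}\Sigma^{-1/2}$ and output $(i,s)$. The remaining outcome counts as an error.

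\medskip
\noindent{\em Analysis of Error Probability}:

Given $W=i$, $S(i)=s$, and $Z^n=z^n$, the database is in a product state, equal to $\rho_{\pi_sz^n}$ on $J(i)$ and to $\bar\rho^{\otimes n}$ on every other register.

Let $N=(n+1)^{|\mathcal Z|}$. Call a type class of $\mathcal Z^n$ good if its probability is at least $\gamma/N$. The other classes have total probability at most $\gamma$. On the good classes, apply (\ref{hn}) with $A=A_{i,s}$ and $A'=\Sigma-A$, and average over $Z^n$ and the permutations.

Each $\pi_{s'}Z^n$ has law $P_Z^n$. Hence $\mathbf1-A$ has mean at most $\gamma$ by (\ref{st1}), and each $A_{i',s'}$ with $i'\ne i$ is bounded by (\ref{st2}). For $s'\ne s$, the sequences $\pi_sZ^n$ and $\pi_{s'}Z^n$ are independent and uniform given their common type class. On a good class, their joint probability is therefore at most $N/\gamma$ times that under $P_Z^n\times P_Z^n$. So $A_{i,s'}$ contributes at most $N/\gamma$ times the right-hand side of (\ref{st2}). Altogether, the mean error probability is at most
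\begin{align}
3\gamma+4M_IM_S\frac N\gamma2^{-n(I_0-\gamma)}\le4\gamma
\end{align}
for large $n$. For fixed permutations, the error probability is the same for all $i$ by symmetry. We fix permutations for which it is at most $4\gamma$.

\medskip
\noindent{\em Analyses of Rates and Secrecy-Leakage}:

The secret is uniform and $\dim J=(\dim Q)^n$. Given any value of $S$, the state of $J$ is $\bar\rho^{\otimes n}$, so $I(S;J)=0$.

\medskip
\noindent{\em Analysis of Privacy-Leakage Rate}:
\begin{align}
I(X^n;J)&=I(X^n;S,J)-H(S|J)+H(S|J,X^n)\nonumber\\
&\overset{\mathrm{(a)}}\le nI(X;Q)-\log M_S+H(S|J,Z^n)\nonumber\\
&\overset{\mathrm{(b)}}\le nI(X;Q)-(1-4\gamma)\log M_S+1,
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item uses that $S$ is independent of $X^n$, that the permutation can be undone given $S$, and that $Z^n$ is generated from $X^n$ alone,
\item is Fano's inequality, as the other templates are independent of $(S,J,Z^n)$.
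\end{enumerate}
As $n\to\infty$ and $\gamma\downarrow0$, the bound per symbol tends to $I(X;Q)-R_S=I(X;Q|Z)+R_I$. \qed

\subsection{Converse Part}\label{conv}
We use the auxiliary variable of \cite{YY}, and each step remains valid for a quantum $J$. Below, $\delta_n$ denotes quantities that vanish as $n\to\infty$ and $\delta\downarrow0$.

Put $Q_t=(S,J,Z^{t-1})$. Since the source is memoryless, the state of $Q_t$ given $(X_t,Y_t,Z_t)$ depends only on $Y_t$. Thus $Q=(T,Q_T)$, with $T$ independent and uniform on $[1,n]$, is a test channel.

\medskip
\noindent{\em Analysis of Identification and Secrecy Rates}:

Let $W$ be uniform. It is independent of $\mathbf J$, and it is also independent of $Z^n$. Fano's inequality gives
\begin{align*}
(1-\delta)\log M_I-1&\le I(W;Z^n|\mathbf J)\\
&\le I(W,\mathbf J;Z^n)=I(J;Z^n).
\end{align*}
It also gives $H(S|J,Z^n)\le1+\delta\log M_S\le n\delta_n$. By (\ref{c2}) and (\ref{c4}),
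\begin{align}
I(J;Z^n)&\ge n(R_I-\delta_n),\label{ri}\\
I(S;Z^n|J)&\ge n(R_S-\delta_n).\nonumber
\end{align}
Adding these and using the chain rule, we obtain
\begin{align}
n(R_I+R_S-2\delta_n)\le I(S,J;Z^n)=nI(Z;Q).\label{sum}
\end{align}

\medskip
\noindent{\em Analysis of Template and Privacy-Leakage Rates}:

For $V\in\{X,Y\}$,
\begin{align}
I(V^n;J)&\overset{\mathrm{(c)}}=I(Z^n;J)+I(V^n;J|Z^n)\nonumber\\
&\overset{\mathrm{(d)}}\ge n(R_I-2\delta_n)+I(V^n;S,J|Z^n)\nonumber\\
&\overset{\mathrm{(e)}}\ge n(R_I-2\delta_n)+nI(V;Q|Z),\label{leak}
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\setcounter{enumi}{2}
\item holds since $J$ is independent of $Z^n$ given $V^n$,
\item uses (\ref{ri}) and $I(V^n;S|J,Z^n)\le H(S|J,Z^n)$, which holds as $S$ is classical,
\item uses $H(V^n|Z^n)=\sum_tH(V_t|Z_t)$ and the bound $H(V^n|S,J,Z^n)\le\sum_tH(V_t|Q_t,Z_t)$ from strong subadditivity.
\end{enumerate}
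Since $I(Y^n;J)\le\log\dim J$, this gives (\ref{a1})--(\ref{a3}) up to vanishing terms. \qed

\medskip
If $J$ is classical, so is $Q$. The union in (\ref{classical}) is closed by its cardinality bound, so (\ref{classical}) covers randomized encoders.

The same argument proves Theorem \ref{th4}, part 1). Let $J=(J_{\mathrm c},J_{\mathrm q})$ with $J_{\mathrm c}$ classical and $\dim J_{\mathrm q}\le2^{nq}$. Discarding $J_{\mathrm q}$ from $Q$ leaves a classical $U$ with $I(X;U|Z)\le I(X;Q|Z)$ and
\begin{align*}
nI(Z;Q)-nI(Z;U)=I(Z^n;J_{\mathrm q}|S,J_{\mathrm c})\le nq.
\end{align*}
Insert these in (\ref{sum}) and (\ref{leak}). By the support lemma, we may reduce $|\mathcal U|$ to $|\mathcal Y|+2$ and then pass to a convergent subsequence.

\section{Proofs of the Separations}\label{sec5}

\subsection{Proof of Theorem \ref{th2}}

\noindent{\em Construction of the Source}:

Put $d=2^m$ and $a=b/d\le m^{-4}$. Let $Y$ be uniform on $\{-1,1\}^d$, and let $B$ be an independent uniform $b$-subset of $[1,d]$. For each $B$, fix a map $h_B:[1,d]\to\mathbb F_2^m$ such that distinct $j,k$ have the same image exactly when both lie in $B$. The sign vectors
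\begin{align*}
\big((-1)^{\langle t,h_B(j)\rangle}\big)_{j\in[1,d]},\qquad t\in\mathbb F_2^m,
\end{align*}
form a group $\mathcal G_B$ of order at most $d$ under coordinatewise multiplication. Define
\begin{align}
X=(B,\,Y\mathcal G_B),\qquad Z=(B,\,\{Y_B,-Y_B\}),
\end{align}
where $Y_B$ is the restriction of $Y$ to $B$. Every element of $\mathcal G_B$ is constant on $B$, so $Z$ is a function of $X$, and this is a source.

In words, the bio-data consists of a patch $B$ and a coset. The enrollment scan is a random member of the coset and does not show the patch. The identification scan shows only the patch and its contents up to sign.

\medskip
\noindent{\em Analysis of Quantum Templates}:

Let $\rho_y=yy^{\mathsf T}/d$, a pure state of $m$ qubits. Then $\bar\rho=\mathbf1/d$. Averaging over $t$ shows that the $(j,k)$ entry of $\rho_x$ is $y_jy_k/d$ if $h_B(j)=h_B(k)$, and zero otherwise. Hence $\rho_x$ depends only on $z$, and $I(X;Q|Z)=0$.

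The nonzero eigenvalues of $\rho_z$ are $a$, once, and $1/d$, with multiplicity $d-b$. Thus
\begin{align}
I(Z;Q)=m-a\log\tfrac1a-(1-a)m=a\log b.
\end{align}
Theorem \ref{th1} now gives part 1).

We also need that every test channel $Q'$ satisfies
\begin{align}
I(Z;Q')\le I(Y_B;Q'|B)\le aI(Y;Q').\label{han}
\end{align}
This is Han's inequality. By strong subadditivity, the mean of $H(Y_{\mathcal T}|Q')$ over the $k$-subsets $\mathcal T$ of $[1,d]$ is concave in $k$. It vanishes at $k=0$, so at $k=b$ it is at least $aH(Y|Q')$.

\medskip
\noindent{\em Analysis of Classical Templates}:

\begin{lemma}\label{lem1}
On this source, every classical test channel satisfies
\begin{align*}
I(X;U|Z)\ge\Big(1-\frac2m\Big)\frac{I(Z;U)}a-7.
\end{align*}
\end{lemma}

\noindent(Proof)\quad We split each posterior into a peaked part, which leaks almost all of its information, and a flat part, which says almost nothing about $Z$.

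For a probability density $f$ relative to the uniform law on $\{-1,1\}^d$, put $\Ent f=\E[f\log f]$, $f^X=\E[f(Y)|X]$, and $f^Z=\E[f(Y)|Z]$. Let $f_u(y)=P_{U|Y}(u|y)/P_U(u)$. Then $I(X;U)$ and $I(Z;U)$ are the averages of $\Ent f_u^X$ and $\Ent f_u^Z$ over $u$.

Put $\tau=m^2$, let $F$ be the indicator of $f_U(Y)>2^\tau$, and let $U'=(U,F)$. This is again a classical test channel, and
\begin{align}
I(Z;U)\le I(Z;U'),\qquad I(X;U')\le I(X;U)+1.\label{refine}
\end{align}

{\em Peaked part.} Let $f$ be the posterior density given $U'=(u,1)$. It exceeds $2^\tau$ on its support, so $\Ent f\ge\tau$. A coset has at most $d$ elements, so $f(Y)\le d\,f^X$. Therefore
\begin{align*}
\Ent f^X\ge\Ent f-m\ge(1-1/m)\Ent f.
\end{align*}
Han's inequality for the law with density $f$ gives $\Ent f^Z\le a\Ent f$. Hence
\begin{align}
\Ent f^Z\le\frac a{1-1/m}\Ent f^X.\label{peak}
\end{align}

{\em Flat part.} The posterior density given $U'=(u,0)$ is $f=g/p$, where $0\le g\le2^\tau$ and $p=\E g=\Pr\{F=0|U=u\}$. Write $g(y)=\sum_{\mathcal T}\hat g(\mathcal T)\prod_{j\in\mathcal T}y_j$. Bonami's inequality \cite[Ch.\ 9]{OD} states that $\sum_{\mathcal T}s^{|\mathcal T|}\hat g(\mathcal T)^2\le\|g\|_{1+s}^2$ for $0\le s\le1$. With $s=1/\tau$ we have $\E g^{1+s}\le2p$, and so
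\begin{align*}
\sum_{\mathcal T}\tau^{-|\mathcal T|}\hat g(\mathcal T)^2\le(2p)^{2/(1+s)}\le4p.
\end{align*}

Conditioning on $Z$ keeps exactly the terms with $\mathcal T\subseteq B$ and $|\mathcal T|$ even. Moreover, $\Pr\{\mathcal T\subseteq B\}\le a^{|\mathcal T|}$ and $a\tau\le1$. Using $\ln v\le v-1$, we obtain
\begin{align}
p\Ent f^Z&\le p\,(\log e)\big(\E[(f^Z)^2]-1\big)\nonumber\\
&\le\frac{\log e}p\sum_{|\mathcal T|\ge2}a^{|\mathcal T|}\hat g(\mathcal T)^2\nonumber\\
&\le4(\log e)(a\tau)^2\le6a,\label{flat}
\end{align}
where the last step uses $a\tau^2\le1$.

Averaging (\ref{peak}) and (\ref{flat}) and applying (\ref{refine}) gives
\begin{align*}
I(Z;U)\le6a+\frac a{1-1/m}\big(I(X;U)+1\big).
\end{align*}
Thus $I(X;U)\ge(1-1/m)I(Z;U)/a-7$. Subtract $I(Z;U)$ and use $a\le1/m$. \qed

\medskip
By (\ref{classical}), a classical system at the stated rates has a $U$ with $I(Z;U)\ge a\log b$ and $R_L-R_I\ge I(X;U|Z)$. Since $\log b\le m$, Lemma \ref{lem1} gives (\ref{main}).

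\medskip
\noindent{\em Analysis of Template Rate}:

We have $I(Y;Z)=b-1$. Let $U=Y$ with probability $a\log b/(b-1)$, and let $U$ be an erasure otherwise. Then $I(Z;U)=a\log b$ and
\begin{align*}
I(X;U)\le I(Y;U)=\frac{b\log b}{b-1}\le\log b+1.
\end{align*}
By (\ref{classical}), this proves the first half of part 3). For the second half, (\ref{han}) gives $I(Y;Q'|Z)\ge(1/a-1)I(Z;Q')$ for every $Q'$. Theorem \ref{th1} then yields $R_J\ge(1-a)\log b\ge\log b-1$. \qed

\subsection{Proof of Theorem \ref{th3} and of Theorem \ref{th4}, Part 2)}

\begin{lemma}[Hayden et al.\ {\cite[Sect.\ V]{HLSW}}]\label{lem2}
For every $\gamma>0$ and all large $d$, there are $L\le d^\gamma$ orthonormal bases of $\mathbb C^d$ with the following property. For every unit vector, the entropy of the outcome of measuring it, averaged over the $L$ bases, is at least $(1-\gamma)\log d$.
\end{lemma}

Take $\gamma=\epsilon/4$, and take $d$ so large that $q=\log d$ satisfies $\gamma q\ge2$. Let $\rho_y$, $y\in\mathcal M$, be the projectors onto the $Ld$ basis vectors. If $Y$ is uniform on $\mathcal M$, the outcome $\widetilde U$ of any measurement of $\rho_Y$ satisfies
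\begin{align}
I(Y;\widetilde U)\le\gamma q.\label{lock}
\end{align}
Indeed, we may refine the measurement to rank one. An outcome along the unit vector $\psi$ then has posterior $\langle\psi|\rho_y|\psi\rangle/L$, whose entropy is at least $\log L+(1-\gamma)q$.

We now build a source on which every classical test channel with zero excess is close to such a measurement.

\medskip
\noindent{\em Construction of the Source}:

Choose finitely many further pure states $\rho_y$, $y\in\mathcal N$, such that every pure state is within $1/(2d)$ of one of them in trace norm. Let $\mathcal Y$ be the disjoint union of $\mathcal M$ and $\mathcal N$.

Suppose $A$ is Hermitian and $\tr A\rho_y\ge0$ for all $y\in\mathcal N$. All eigenvalues of $A$ are then at least $-\|A\|/(2d)$, so the largest equals $\|A\|$. It follows that
\begin{align}
\tr A\ge\tfrac12\|A\|,\qquad A+\frac{\tr A}d\mathbf1\ge0.\label{net}
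\end{align}
Applying this to $\pm A$ shows that only $A=0$ is orthogonal to all these states. Hence they span the Hermitian matrices, and
\begin{align*}
\mathcal V=\Big\{c\in\mathbb R^{\mathcal Y}:\sum_yc(y)\rho_y=0\Big\}
\end{align*}
is a nonzero space. Taking traces shows that each $c\in\mathcal V$ sums to zero.

Let $P_0$ be the equal mixture of the uniform laws on $\mathcal M$ and on $\mathcal N$. Take a basis $c_1,\dots,c_k$ of $\mathcal V$, scaled so that all $P_0\pm c_j$ are probability distributions. For $\alpha\in(0,1)$, define the source as follows.
\begin{itemize}
\item With probability $\alpha$, $X=Y=Z$ is uniform on $\mathcal M$.
\item Otherwise, $X=(j,\pm)$ is uniform on $2k$ values, $Y$ has law $P_0\pm c_j$, and $Z=*$.
\end{itemize}

\medskip
\noindent{\em Analysis of Quantum Templates}:

Use the test channel $y\mapsto\rho_y$. All values $(j,\pm)$ give the same state, so $I(X;Q|Z)=0$. Conditioning on whether $Z=*$ gives $I(Z;Q)\ge\alpha q$. Since $P_{Y|Z=*}=P_0$,
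\begin{align}
\alpha q\le C&\le\sum_zP_Z(z)D(P_{Y|Z=z}\|P_0)\nonumber\\
&=\alpha\log(2Ld)\le(1+\epsilon)\alpha q.\label{cap}
\end{align}
By Theorem \ref{th1}, $R_J=q$ and $R_L=R_I$ are achievable whenever $R_I+R_S\le\alpha q$.

\medskip
\noindent{\em Analysis of Classical Templates}:

For a channel $P_{U|Y}$, let $I_{\mathcal M}$ be its mutual information under the uniform input on $\mathcal M$, and let $I_*=I(X;U|Z=*)$. Neither depends on $\alpha$. The output law under $P_0$ is at least half the output law under the uniform input on $\mathcal M$. Using the former as the reference law, as in (\ref{cap}), we get
\begin{align}
I(Z;U)\le\alpha(I_{\mathcal M}+1),\quad I(X;U|Z)=(1-\alpha)I_*.\label{two}
\end{align}

Suppose $I_*=0$. Then each function $P_{U|Y}(u|\cdot)$ is orthogonal to $\mathcal V$, so $P_{U|Y}(u|y)=\tr A_u\rho_y$ for a Hermitian $A_u$. Since the states span, $\sum_uA_u=\mathbf1$. By (\ref{net}), the operators
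\begin{align*}
\frac12\Big(A_u+\frac{\tr A_u}d\mathbf1\Big)
\end{align*}
form a measurement. Its outcome $\widetilde U$ can be generated by tossing a fair coin and returning either $U$ or an independent RV with law $\tr A_u/d$. Revealing the coin adds at most one bit, so (\ref{lock}) gives $I_{\mathcal M}/2\le\gamma q+1$. As $\gamma q\ge2$, we conclude that $I_*=0$ implies
\begin{align*}
I_{\mathcal M}\le2\gamma q+2<\epsilon q-1.
\end{align*}

The channels with $|\mathcal Y|+2$ outputs and $I_{\mathcal M}\ge\epsilon q-1$ form a compact set on which $I_*$ is continuous and positive. So $I_*\ge\theta$ on this set, for some $\theta>0$ independent of $\alpha$. By (\ref{classical}) and (\ref{two}), every tuple in $\Rc$ satisfies
\begin{align}
R_I+R_S\ge\epsilon\alpha q\ \Longrightarrow\ R_L-R_I\ge(1-\alpha)\theta.\label{final}
\end{align}

For Theorem \ref{th3}, choose $\alpha$ so small that $(1-\alpha)\theta\ge(1+\epsilon)\alpha q/\epsilon$. By (\ref{cap}), we have $(1-\epsilon)C\le\alpha q\le C$ and $(1-\alpha)\theta\ge C/\epsilon$, which gives both assertions. For Theorem \ref{th4}, part 2), choose $\alpha=1-\epsilon$ and apply (\ref{final}) with $R_L=R_I$. \qed

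\section{Conclusions and Future Works}\label{sec6}

The privacy-leakage bound of \cite{YY} depends on the template being classical, even though all the data in the problem are classical. On suitable sources with noisy enrollment, quantum templates remove the entire excess, either at essentially the same template rate or at almost the full identification capacity.

Our sources were designed to show the size of the gap, and we do not claim that they model real bio-data. We have not determined the least quantum template rate in general, and Theorem \ref{th1} gives no bound on $\dim Q$. We also leave open whether there is any gain under noiseless enrollment at positive excess. By Theorem \ref{th1}, this amounts to asking whether a quantum memory of unrestricted size improves the information bottleneck curve of a classical source.

\appendices
\section{Proof of Theorem \ref{th4}, Part 3)}

For completeness, we derive the simulation from Frenkel's formula \cite{Fr}, in the form of \cite[Corollary 2.3]{HT}. In nats,
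\begin{align}
D(\rho\|\sigma)=\int_1^\infty\!\Big(\frac{\tr(\rho-s\sigma)_+}s+\frac{\tr(\sigma-s\rho)_+}{s^2}\Big)ds,\label{frenkel}
\end{align}
where $(\cdot)_+$ denotes the positive part.

Let $\mathcal Y=\{0,1\}$ and fix $Q$. The set
\begin{align*}
\mathcal K=\{(\tr A\rho_0,\tr A\rho_1):0\le A\le\mathbf1\}
\end{align*}
is a compact convex subset of the unit square. It is symmetric about the center and contains $(0,0)$ and $(1,1)$. Its support function is $(s,t)\mapsto\tr(s\rho_0+t\rho_1)_+$.

Approximate $\mathcal K$ from inside by increasing symmetric convex polygons that contain these two corners. The edges of a boundary path from $(0,0)$ to $(1,1)$ are nonnegative vectors with sum $(1,1)$. They can thus be written as $(P(u|0),P(u|1))$ for a classical channel $P$. The polygon is the Minkowski sum of these edges, so its support function is $\sum_u(sP(u|0)+tP(u|1))_+$.

For $V\in\{X,Y,Z\}$, the quantity $I(V;Q)$ is an average of divergences between mixtures of $\rho_0$ and $\rho_1$, with weights fixed by the source. By (\ref{frenkel}) and monotone convergence, $I(V;U)\to I(V;Q)$ along the polygons, for all three $V$ at once. Since $\Rc$ is closed, Theorem \ref{th1} gives $\Rq\subseteq\Rc$. \qed

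\section{Proof of Theorem \ref{th4}, Part 4)}

Join $x$ and $z$ when $P_{XZ}(x,z)>0$. Let $G$ be the connected component containing $(X,Z)$, that is, the G\'acs--K\"orner common part.

Consider a tuple in $\Rq$ with $R_L=R_I$. By Theorem \ref{th1}, $R_J\ge R_I$, and there is a sequence of test channels with $\liminf I(Z;Q)\ge R_I+R_S$ and
\begin{align*}
I(X;Q|Z)=\sum_{x,z}P_{XZ}(x,z)D(\rho_x\|\rho_z)\to0.
\end{align*}
Pinsker's inequality gives $\|\rho_x-\rho_z\|_1\to0$ on every edge. Hence $\|\rho_z-\rho_{z'}\|_1\to0$ whenever $z$ and $z'$ lie in the same component.

Replace the states $\rho_z$ in each component by one of them. The mutual information with $Z$ is then at most $H(G)$. By the Alicki--Fannes inequality \cite{AF}, $H(Z|Q)$ is uniformly continuous in trace norm, with a modulus that depends only on $|\mathcal Z|$. The replacement therefore changes $I(Z;Q)$ by a vanishing amount, and $R_I+R_S\le H(G)$.

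Since $Y=X$, the choice $U=G$ is a classical test channel. It has $I(Z;U)=H(G)$ and $I(X;U|Z)=I(Y;U|Z)=0$, so the tuple lies in $\mathcal A(U)\subseteq\Rc$. \qed

\end{document}
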